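# Learning to Segment under Local Markov Label Noise: Label Correction and Its Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotation errors in segmentation are spatially correlated. Yao et al. (2023) modeled them by a Markov process on masks and analyzed the correction of a single step. We study arbitrary masks under arbitrary local Markov noise, with any number of steps and with rules that may depend on the image, the position and the step. Each step updates a location with probability at most a small constant $p$, and $\tau$ is the sum of these probabilities. If the noise is known and locations are updated independently, a local correction of the labels gives a polynomial learning rate in the number $N$ of images, uniformly in the image size. For large $\tau$ and $N$, the minimax rate over this class of noises, with a finite model class, is $N^{-\exp(-\Theta(\tau))}$. If the whole image may share a hidden coin, as in the model of Yao et al., $\log N$ is replaced by $\min\{\log N,1/p\}$, and the resulting error floor is unavoidable for the class. The matching lower bounds use a specially constructed noise. We also show that sufficiently long pure expansion noise already rules out a size-independent $N^{-1/2}$ rate. Finally, the correction for an unknown translation-invariant noise can be learned from a validation set whose size depends on neither the image size nor the model class.

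## 1 Introduction

Independent label noise has a simple theory. If each label is flipped with a known probability below $1/2$, the learner inverts a $2\times2$ matrix and obtains an unbiased loss. The excess risk is still of order $N^{-1/2}$, and the noise only changes the constant.

Segmentation errors are not independent. Yao et al. (2023) describe them by a process that repeatedly expands or shrinks a mask at random boundary pixels. They correct the resulting bias by shifting a signed distance function, with the shift estimated from a few clean images. Their analysis covers one step. Their experiments use up to hundreds of steps, and their intended application is noise that also depends on the image.

This leaves two basic questions. Can many steps of such noise be undone for masks of arbitrary shape? What does spatial correlation cost? Inverting the transition matrix on whole masks answers neither, because the inverse can grow exponentially with the image or fail to exist.

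We answer both questions for the class of all local Markov noises with small marching probability. Our contributions are as follows.

- We construct a local, nearly unbiased label correction for known noise. It applies to every mask, and its size is independent of the image size. Its accuracy is arbitrary without shared coins and limited by the marching probability with them. For unknown translation-invariant noise, it can be learned from a validation set.
- We prove matching lower bounds for the class in every dimension $d\ge2$, for long durations $\tau$. Spatial correlation changes the *exponent* of the learning rate, from $1/2$ to $e^{-\Theta(\tau)}$. A shared coin adds an error floor.
- For the expansion and shrinkage model without random flips, we show that long pure expansion has no size-independent $N^{-1/2}$ rate. We also give an exact recovery guarantee from repeated annotations, for any number of steps.

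## 2 Related Work

Unbiased loss correction is due to Natarajan et al. (2013) and Patrini et al. (2017). Van Rooyen and Williamson (2018) treat general invertible corruptions, with upper bounds that scale with the norm of the inverse. Bravyi et al. (2021) invert correlated Markov readout noise at a cost exponential in the total noise strength of the system. These bounds are not uniform in the number of pixels. Slower rates are known when class-conditional noise must be estimated (Reeve and Kabán, 2019). They also occur in population recovery, where the noise is independent but the target involves all coordinates (Polyanskiy et al., 2017). In our lower bound the noise is known and the target is one pixel.

**Segmentation with noisy annotations.** Vorontsov and Kadoury (2021) show empirically that biased errors are the harmful ones. Nordström et al. (2023) analyze marginals under Gaussian deformations. Tadokoro et al. (2025) and Shimaya and Saiko (2026) propose methods for correlated errors. We know of no earlier minimax result for local Markov label noise.

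**Techniques.** The induction in Lemma 1 is an operator version of the usual argument for polymer models (Kotecký and Preiss, 1986; Dobrushin, 1996). Wild and Alhambra (2023) use cluster expansions to simulate local quantum dynamics, at a cost doubly exponential in time. Geometrically increasing truncation orders appear in Bakshi et al. (2024). Bouch (2015) found planar trees that can be grown in bounded time at a cost only exponential in their size, and used them to prove blow-up of imaginary-time dynamics. We use this idea with the classical H-tree layout. The new ingredient in our lower bound is a cascade of such trees, each cancelling the evidence left by the previous one.

## 3 Method

Section 3.1 defines the noise and states the minimax rate. Section 3.2 constructs the correction. A short block of steps can be inverted approximately by considering only small clusters of updates near the pixel of interest. We invert the blocks one after another, each much more accurately than the last. Section 3.3 replaces knowledge of the noise by a validation set. All proofs are in the Appendix.

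**Notations.** The pixel grid $I$ is a box in $\mathbb Z^d$, $d\ge2$, with the $\ell^1$ distance. We fix a range $r\ge1$ and write $B(U)$ for the pixels within distance $r$ of $U$. An image $X$ has a true mask $Y\in\{-1,1\}^I$, with $+1$ for foreground, and a noisy mask $\tilde Y$. The law of $(X,Y)$ is arbitrary. A segmenter $h$ has risk
$$\operatorname{err}(h)=\frac1{|I|}\sum_s\Pr\big(h_s(X)\ne Y_s\big).$$
The learner receives $N$ independent pairs $(X,\tilde Y)$ and competes with a class $\mathcal H$ of at most $2^D$ segmenters, for an integer $D\ge1$. Its excess risk is $\operatorname{err}(\hat h)-\min_{\mathcal H}\operatorname{err}$. We put $n=N/D$.

We write $\|\cdot\|$ for the supremum norm and its operator norm. Constants are positive and depend only on $d$ and $r$ unless stated otherwise. The values of $c$ and $C$ may change between statements.

### 3.1 Local Markov Label Noise

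**Definition 1 (Local Markov Label Noise).** A *rule* assigns to each pixel $a$ a possibly empty window $W_a\subset B(a)$ and a kernel that draws new labels on $W_a$ given the labels on $B(a)$. The windows are pairwise disjoint. In a *step* with marching probability $q$, each pixel is active independently with probability $q$. The active pixels apply their kernels independently and simultaneously.

A *noise* applies $T$ steps to $Y$, with marching probabilities $p_1,\dots,p_T$. Its *duration* is $\sum_tp_t$. Everything may depend measurably on $X$. The noise is *plain* if the rules are determined by $t$ and $X$. It has *shared coins* if the rules are drawn at random, independently of each other and of $Y$ given $X$, and are hidden from the learner.

The process of Yao et al. has $r=1$, $W_a=\{a\}$ and $p_t=\theta_2$. An active pixel takes the maximum label in $B(a)$ in an expansion step and the minimum in a shrinkage step. A shared coin selects expansion with probability $\theta_1$. The duration is $\theta_2T$. The noise is plain if $\theta_1\in\{0,1\}$, or if the coins are recorded with the image.

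Independent final flips with probability $\theta_3<1/2$ add at most $\log\frac1{1-2\theta_3}$ to the duration. The original model flips only pixels that agree with the true mask, and we do not cover that variant.

Consider the noises with duration at most $\tau$ and all $p_t\le p$. Define
$$L=\begin{cases}\log n&\text{for the class of plain noises},\\ \min\{\log n,\,1/p\}&\text{for the class that allows shared coins}.\end{cases}$$
For a fixed grid, noise and $\mathcal H$, all known to the learner, take the minimax expected excess risk over the laws of $(X,Y)$. Let $\mathcal E$ be its supremum over grids, image spaces, noises in the class, and $\mathcal H$.

**Theorem 1 (Minimax Rate).** *There are constants $c,C,p_0,\tau_0$ such that, for either class, if $p\le p_0$, $\tau\ge\tau_0$ and $L\ge e^{C\tau}$, then*
$$\exp\!\big(-e^{-c\tau}L\big)\;\le\;\mathcal E\;\le\;\exp\!\big(-e^{-C\tau}L\big).$$

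For plain noise this says $\mathcal E=n^{-\exp(-\Theta(\tau))}$. No finite duration prevents learning at a polynomial rate, however large the image or irregular the mask. In the worst case, however, the exponent decays exponentially in the duration. With shared coins, an error $\exp(-e^{-\Theta(\tau)}/p)$ remains even with unlimited data.

### 3.2 Label Correction by Local Inversion

Fix $X$ and write $Pg(y)=\mathbb E[g(\tilde Y)\mid X,Y=y]$. We want a function $g$ of moderate size with $Pg(y)\approx y_s$ for all $y$.

For one step, let $P_U(q)$ be its operator when only the pixels of $U$ may be active, each with probability $q$. This is a polynomial in $q$, so $q$ may be complex.

**Lemma 1.** *There is a constant $q_0$ such that $\|P_U(q)^{-1}\|\le\exp(|q||U|/q_0)$. This holds for a plain step if $|q|\le q_0$, and for a step with a shared coin if $|q||U|\le q_0$.*

**Lemma 2.** *There are a constant $p_0\le q_0$ and an integer $C_0\ge2$ with the following property. Let $Q$ be the operator of a block of steps with duration at most $p_0$. Let $m\ge1$ be an integer, and let $f$ depend only on a set $S$ of at most $m$ pixels.*

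*(a) If the block is plain, or if $pm\le p_0$, there is $g$ with $\|Qg-f\|\le e^{-m}\|f\|$.*

*(b) In all cases there is $g$ with $\|g-Qf\|\le e^{-m}\|f\|$.*

*In both parts, $g$ is a sum of functions whose norms add up to at most $e^{C_0m}\|f\|$. Each summand depends on at most $C_0m$ pixels, all within distance $C_0m$ of $S$.*

**Theorem 2 (Label Correction).** *There is a constant $C_1$ such that the following holds. Let $\tau\ge1$ and $p\le p_0$, let $m\ge1$ be an integer, and put $M=e^{C_1\tau}m$. If there are shared coins, assume $pM\le1$. Then for every pixel $s$ there is a corrected label $g_s(X,\tilde Y)$ with*
$$\big|\mathbb E[g_s\mid X,Y]-Y_s\big|\le2e^{-m}\qquad\text{for every image and every mask.}$$
*For each $X$, $g_s$ is a sum of functions whose norms add up to at most $e^M$. Each summand depends on at most $M$ noisy labels, all within distance $M$ of $s$.*

**Algorithm 1 (Local Inversion).**

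1. Split the noise, in time order, into blocks $Q_1,\dots,Q_\ell$ of duration at most $p_0$.
2. For each training image and pixel $s$, start from $f_0(y)=y_s$. Obtain $f_i$ by applying Lemma 2(a) to each summand of $f_{i-1}$, with block $Q_i$ and order $m_i=(4C_0)^{i-1}m$. Set $g_s=f_\ell(\tilde Y)$.
3. Return an $h\in\mathcal H$ that maximizes the training average of $\sum_sh_s(X)g_s$.

The correction can also be rounded to hard labels.

**Corollary 1.** *For every plain noise with $\tau\ge1$ and $p\le p_0$, there is a randomized relabeling $\hat Y$ of $(X,\tilde Y)$ such that*
$$\Pr(\hat Y_s=Y_s\mid X,Y)\ge\tfrac12+\exp(-e^{C\tau})$$
*for all masks and pixels. For $\tau\ge\tau_0$, there is such a noise for which no relabeling achieves $\frac12+\exp(-e^{c\tau})$ for all masks and pixels.*

In particular, if the image determines the true mask, the pixelwise Bayes classifier of the corrected labels is exactly the true mask.

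### 3.3 Learning the Correction from a Validation Set

Let $I$ be a torus, and let each pixel carry $b$ known feature bits $Z_s(X)\in\{-1,1\}^b$. Call the noise *homogeneous* if:

- $T$, the $p_t$ and the coins do not depend on $X$;
- $W_a=\{a\}$, and in each rule all pixels use the same kernel, which reads the labels and features on $B(a)$.

The model of Yao et al. is homogeneous. It remains so if its marching probability depends on local features.

**Theorem 3 (Validation Size).** *Let the noise be homogeneous and unknown, apart from its range and the bounds $\tau\ge1$ and $p\le p_0$. Given $V$ additional independent triples $(X,Y,\tilde Y)$, a learner can achieve expected excess risk at most*
$$C\exp\!\big(-e^{-C\tau}\min\{L,\log V\}\big),$$
*where $C$ depends only on $d,r,b$.*

For a fixed duration, the required validation size is thus polynomial in the inverse target error. It does not depend on $|I|$ or $\mathcal H$.

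## 4 Limits of Label Correction

### 4.1 A Noise That Hides One Label

Write $\chi_S(y)=\prod_{s\in S}y_s$. For $F=\sum_SF_S\chi_S$, put $|F|_1=\sum_S|F_S|$, so that $\|F\|\le|F|_1$. Let $P^*$ be the adjoint of $P$ under the uniform law on masks. It maps the density of $Y$ to the density of $\tilde Y$.

**Lemma 3.** *Let $p\le1/2$, and let $1\le k_0\le K$ be integers. There are a grid with at most $10\cdot4^K$ pixels, a pixel $x$, a plain noise of range $1$ and a function $F$ such that:*

- *the duration is at most $173(K-k_0+1)$, and all $p_t\le p$;*
- *$F-y_x$ is a combination of nonconstant parities that do not involve $x$;*
- *$|F|_1\le\exp(36\cdot4^{k_0})$ and $\|P^*F\|\le\exp(-144\cdot4^K)$.*

*If $4^K\ge4/p$, the same holds with $P^*F=0$ for a noise with one shared coin.*

The clean densities $1\pm\varepsilon F$ have opposite Bayes labels at $x$, while their annotations are almost indistinguishable. Each constant increase in duration multiplies the ratio of the two exponents by four.

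### 4.2 The Expansion and Shrinkage Model

The noise of Lemma 3 is designed to be hard. The rate $N^{-1/2}$ also fails for the simplest case of the original model.

**Proposition 1.** *Let $d=2$, $\theta_1=1$, $\theta_3=0$, $0<\theta_2<1$ and $(1-\theta_2)^T\le\theta_2/6$. For $j\ge1$, on a $(j+4)\times5$ grid and for all sufficiently large $N$, some class of two segmenters has minimax excess risk at least*
$$\frac{c\,(1.06)^j}{j\sqrt N}.$$
*If also $\theta_2\le p_0$, the worst case over $j$ is at least $N^{-1/2+\eta}$ for large $N$, where $\eta=\eta(\theta_2,T)>0$.*

The condition $(1-\theta_2)^T\le\theta_2/6$ holds for the values $(T,\theta_2)=(180,0.03)$ and $(200,0.05)$ of Yao et al., although they use $\theta_1<1$.

Our excess-risk lower bounds let $Y$ be random given $X$. For a fixed mask that is annotated repeatedly, the coins of the original model cause no error floor.

**Proposition 2.** *Let $\theta_1>0$, $0<\theta_2\le1/2$, $\theta_3=0$ and $T$ be known, and put $\tau=\max\{1,\theta_2T\}$. Every mask whose foreground is at distance at least $T$ from the border can be recovered exactly, with probability at least $1-\alpha$, from $\exp(e^{C\tau})\log(2|I|/\alpha)$ independent annotations. Here $C$ depends only on $d$ and $\theta_1$.*

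## Conclusion

Known local Markov label noise with small marching probability can be corrected without shape assumptions and uniformly in the image size, up to a floor when coins are shared. For long durations we determined the worst-case rate and the floor, up to the constant multiplying $\tau$.

The constants are far from practical, and we report no experiments. We have not determined the best rate for the particular noise of Yao et al. When $0<\theta_1<1$, our single-annotation bound is informative only if $\theta_2$ is small compared with $e^{-C\tau}$. Whether monotone or time-homogeneous noises allow a better exponent remains open.

## A Appendix

### A.1 Proofs of the Upper Bounds

Call two pixels *linked* if their distance is at most $2r$. In this subsection, connectedness refers to this relation. Let $\kappa$ be the size of a ball of radius $2r$ in $\mathbb Z^d$. At most $(e\kappa)^k$ connected sets of size $k$ contain a given pixel (Borgs et al., 2013). Set
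$$q_0=\frac1{e\kappa\,2^{\kappa+3}},\qquad\omega=\frac1{2e\kappa}.$$
We use the Schwarz lemma in the following form. If a vector-valued analytic function has norm at most $A$ on $|z|\le R$ and is $O(z^k)$ at zero, then its norm is at most $A(|z|/R)^k$ on that disc.

**Proof of Lemma 1.** Fix a rule. Let $\Gamma_J$ be the Markov operator in which exactly the pixels of $J$ are active. Put $\Delta_J=\sum_{J'\subset J}(-1)^{|J\setminus J'|}\Gamma_{J'}$, so that $\|\Delta_J\|\le2^{|J|}$. Then
$$P_U(q)=\sum_{J\subset U}q^{|J|}(1-q)^{|U\setminus J|}\Gamma_J=\sum_{J\subset U}q^{|J|}\Delta_J.$$
Therefore
$$\|P_U(q)-\mathrm{Id}\|\le e^{2|q||U|}-1,\tag{A.1}$$
and this bound survives averaging over rules. If $|q||U|\le q_0$, the right side is at most $4|q||U|\le\frac12$. The Neumann series then gives $\|P_U(q)^{-1}\|\le e^{8|q||U|}$, which proves the claim for shared coins.

For a plain step, write $P_U=P_U(q)$ and $u=|q|/(4q_0)\le\frac14$. We show by induction on $|U|$ that $P_U$ is invertible and that
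$$\|P_{U\setminus a}P_U^{-1}\|\le(1-2u)^{-1}\le2\qquad(a\in U).\tag{A.2}$$
If no pixel of $J_1$ is linked to a pixel of $J_2$, their updates read and write disjoint sets. Hence $\Delta_{J_1\cup J_2}=\Delta_{J_1}\Delta_{J_2}$. Group the sets $J\ni a$ by their component $\gamma$ containing $a$, and let $\gamma^+$ be the $2r$-neighborhood of $\gamma$. This gives
$$P_UP_{U\setminus a}^{-1}=\mathrm{Id}+\sum_{\gamma}q^{|\gamma|}\Delta_\gamma\,P_{U\setminus\gamma^+}P_{U\setminus a}^{-1}.$$
The product $P_{U\setminus\gamma^+}P_{U\setminus a}^{-1}$ telescopes into at most $\kappa|\gamma|$ ratios of the form (A.2) for smaller sets. So the sum has norm at most
$$\sum_{k\ge1}\big(e\kappa\cdot2|q|\cdot2^\kappa\big)^k=\sum_{k\ge1}u^k\le2u.$$
This proves (A.2). Telescoping from $P_\emptyset=\mathrm{Id}$ gives $\|P_U^{-1}\|\le(1-2u)^{-|U|}\le e^{4u|U|}$. ∎

**Proof of Lemma 2.** Put
$$A_1=2^{\kappa+2}/\omega,\qquad A_2=2^{\kappa(\kappa+1)+1}A_1,\qquad R=eA_2,\qquad p_0=q_0/R.$$
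Let $Q_U(z)$ be the time-ordered product of the operators $P_U(zp_t)$ of the block. Write $Q(z)=Q_I(z)$, so that $Q=Q(1)$. Wherever the inverses exist, define
$$G_U^\pm(z)=\sum_{U'\subset U}(-1)^{|U\setminus U'|}Q_{U'}(z)^{\pm1}.$$
By inclusion and exclusion, $Q(z)=\sum_UG_U^+(z)$ for all $z$, and $Q(z)^{-1}=\sum_UG_U^-(z)$ near zero. Call $U$ *attached* to $S$ if every component of $U$ meets $B(S)$. We claim three facts.

(1) $G_U^\pm(z)=O(z^{|U|})$ at zero.

Give each pixel its own variable $z_a$, and expand $Q^{\pm1}$ around zero. The alternating sum retains exactly the monomials whose set of variables is $U$.

(2) If $h$ depends only on $S$, then $G_U^\pm h$ depends only on $S\cup B(U)$. It vanishes unless $U$ is attached to $S$.

The functions of $S\cup B(U)$ form a finite-dimensional space preserved by each $Q_{U'}$ with $U'\subset U$, and hence by its inverse. Now suppose a component $\gamma$ of $U$ misses $B(S)$. Its pixels write outside $S\cup B(U\setminus\gamma)$. The functions of this set therefore form an invariant space on which $Q_{U'}=Q_{U'\setminus\gamma}$. So $Q_{U'}^{\pm1}h$ does not depend on $U'\cap\gamma$, and the alternating sum vanishes.

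(3) $\sum_{U\text{ attached to }S}\omega^{|U|}\le2^{\kappa|S|}$.

Assign each component to one of its pixels in $B(S)$. The sum is then at most $\big(1+\sum_{k\ge1}(e\kappa\omega)^k\big)^{|B(S)|}=2^{|B(S)|}$.

By (A.1), $\|Q_U(z)\|\le e^{2|U|}$ for $|z|\le1/p_0$, so $\|G_U^+(z)\|\le9^{|U|}$ there. Fact (1), the Schwarz lemma and $9q_0\le\omega$ give
$$\|G_U^+(z)\|\le(\omega|z|/R)^{|U|}\qquad(|z|\le R).$$
For part (b), take $g=\sum_{|U|\le m}G_U^+(1)f$. By (2) and (3), the norms add up to at most $2^{\kappa m}\|f\|$, and the error is at most $R^{-m}2^{\kappa m}\|f\|\le e^{-m}\|f\|$. The same facts give
$$\|Q(z)h\|\le2^{\kappa k}\|h\|\qquad\text{if $|z|\le R$ and $h$ depends on $k$ pixels.}\tag{A.3}$$

For part (a), let $|z|\le R$ and $|U|\le m$. Lemma 1 applies to every step, because $Rp_t\le q_0$ and, with shared coins, $Rp_tm\le q_0$. Thus $\|Q_U(z)^{-1}\|\le e^{|U|}$ and $\|G_U^-(z)\|\le4^{|U|}$. The function
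$$g(z)=\sum_{|U|\le m}G_U^-(z)f$$
is analytic on this disc. By (2) and (3), the norms of its summands add up to at most $A_1^m\|f\|$. Each summand depends on at most $(\kappa+1)m$ pixels. So (A.3) gives $\|Q(z)g(z)-f\|\le A_2^m\|f\|$ on the disc.

By (1), $Q(z)g(z)-f=O(z^{m+1})$. The Schwarz lemma now gives
$$\|Qg(1)-f\|\le(A_2/R)^m\|f\|=e^{-m}\|f\|.$$
In both parts, attachment keeps all the pixels used within distance $2rm$ of $S$. Take $C_0\ge\max\{\kappa+1,2r,\log A_1\}$. ∎

**Proof of Theorem 2.** Greedy splitting gives $P=Q_1\cdots Q_\ell$ with $\ell\le2\tau/p_0+1$. Choose $C_1$ so that $e^{C_1\tau}\ge(4C_0)^\ell/p_0$ for all $\tau\ge1$. With shared coins, this ensures $pm_i\le p_0$ in Algorithm 1.

The summands of $f_i$ depend on at most $C_0m_i\le m_{i+1}$ pixels, so each use of Lemma 2 is valid. Their norms add up to at most
$$\exp\big(C_0(m_1+\dots+m_i)\big)\le e^{2C_0m_i}=e^{m_{i+1}/2}.$$
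Hence $\|Q_if_i-f_{i-1}\|$ is at most $e^{-m}$ for $i=1$, and at most $e^{-m_i/2}$ for $i\ge2$. Markov operators are contractions, so
$$\|Pf_\ell-f_0\|\le\sum_i\big\|Q_1\cdots Q_{i-1}(Q_if_i-f_{i-1})\big\|\le2e^{-m}.$$
For $f_\ell$, the number of pixels per summand, their distance from $s$ and the logarithm of the total norm are all at most $2C_0m_\ell\le M$. ∎

**Proof of Theorem 1, upper bound.** Consider corrected labels bounded by $e^M$. Let $\beta$ be the mean of $|\mathbb E[g_s\mid X,Y]-Y_s|$ over $(X,Y)$ and a uniform pixel $s$. The loss $\frac1{2|I|}\sum_s(1-h_sg_s)$ has expectation within $\beta/2$ of $\operatorname{err}(h)$, and it ranges over an interval of length $e^M$. By Hoeffding's maximal inequality, step 3 of Algorithm 1 has expected excess risk at most
$$\beta+e^M\sqrt{2\log(2|\mathcal H|)/N}\le\beta+2e^M/\sqrt n.\tag{A.4}$$
Take $m=\lfloor e^{-C_1\tau}L/4\rfloor$, so that $M\le L/4$ and Theorem 2 applies. We obtain
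$$\mathcal E\le8\exp(-e^{-C_1\tau}L/4)\qquad\text{for all }\tau\ge1,$$
which holds trivially if $m=0$. For $C$ large enough and $L\ge e^{C\tau}$, this is at most $\exp(-e^{-C\tau}L)$. ∎

**Proof of Theorem 3.** The proofs above hold on a torus and for any finite label alphabet. Treat $(Z_s,y_s)$ as the label, with $Z_s$ never changed. Then $P$ is independent of $X$ and commutes with translations. Write $g_s$ for the translate of a function $g$ from the origin to $s$.

Let $\mathcal G(M)$ consist of the linear combinations, with absolute coefficients adding up to at most $e^M$, of parities that involve at most $M$ pixels within distance $M$ of the origin. A function $h$ of $k$ pixels has $|h|_1\le2^{(b+1)k}\|h\|$.

Take $C_2$ large and set
$$m=\big\lfloor e^{-2C_2\tau}\min\{L,\log V\}/8\big\rfloor,\qquad M=e^{C_2\tau}m,\qquad M'=e^{C_2\tau}M.$$
We may assume $m\ge1$. Put $\rho_g=Pg-y_0$. Theorem 2 gives $g^*\in\mathcal G(M)$ with $\|\rho_{g^*}\|\le2e^{-m}$.

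Next, repeat the proof of Theorem 2 using Lemma 2(b), with the blocks in reverse order. Start from any parity $\chi$ allowed in $\mathcal G(M)$, with order $m_1=\lceil3M\rceil$. This approximates $P\chi$ within $2e^{-3M}$. By linearity, for every $g\in\mathcal G(M)$, the function $\rho_g$ is uniformly within $2e^{-m}$ of a member of $\mathcal G(M')$.

Choose $\hat g\in\mathcal G(M)$ to minimize the validation version of
$$\Psi(g)=\sup_{\varphi\in\mathcal G(M')}\mathbb E\Big[2\varphi_s(Z,Y)\big(g_s(Z,\tilde Y)-Y_s\big)-\varphi_s(Z,Y)^2\Big],$$
where the expectation includes an average over $s$. Conditioning on $(X,Y)$ gives
$$\Psi(g)=\mathbb E\rho_g^2-\inf_\varphi\mathbb E(\rho_g-\varphi)^2\in\big[\mathbb E\rho_g^2-4e^{-2m},\ \mathbb E\rho_g^2\big].$$
The bracket in the definition of $\Psi$ is a combination of parities of $(Z,Y,\tilde Y)$ in a window of radius $M'$, with total coefficient at most $5e^{2M'}$. There are at most $\exp(CM'^d)$ such parities. The expected uniform error in estimating $\Psi$ is therefore at most
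$$Ce^{2M'}\sqrt{M'^d/V}\le C'e^{-2m},$$
because $V\ge e^{8M'}$. Comparing $\hat g$ with $g^*$ gives $\mathbb E\rho_{\hat g}^2\le Ce^{-2m}$, now also averaged over the validation set. Finally, apply (A.4) with $\hat g$ to the independent training sample. The expected excess risk is at most $Ce^{-m}$. ∎

### A.2 Proofs of the Lower Bounds

**Proof of Lemma 3.** We work in a plane. For $d>2$, take a grid of thickness one. We list the parts of the noise in *reverse* time order and follow a function through the inverses of their adjoints.

*Gates.* Let $S$ and $S'$ be disjoint nonempty subsets of a window $W$. The gate $S\to S'$ redraws the labels on $W$ uniformly, subject to $\chi_{S'}(\text{new})=\chi_S(\text{old})$. Its kernel is
$$2^{-|W|}\big(1+\chi_{S'}(\text{new})\chi_S(\text{old})\big).$$
Its adjoint fixes $1$, maps $\chi_S$ to $\chi_{S'}$, and annihilates the other parities on $W$. On the span of the nonconstant parities, the adjoint has square zero.

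A *layer* of duration $u$ applies gates on disjoint windows for $t=\lceil u/p\rceil$ steps, with marching probability $q=u/t$. Its inverse adjoint is a tensor product over the windows. On one window it fixes $1$, and for nonempty $E\subset W$ it acts by
$$\chi_E\mapsto(1-q)^{-t}\Big(\chi_E-\frac u{1-q}\,\mathbf 1\{E=S\}\,\chi_{S'}\Big).\tag{A.5}$$
We call the second term a *move*. Staying has a positive coefficient. A move has a negative coefficient of magnitude at least $u$. Since $q\le\frac12$, each window multiplies $|\cdot|_1$ by at most $e^{4u}$.

We also use uniform resampling of the individual pixels of a set $\Lambda$, for a duration $\lambda$. Its inverse adjoint multiplies $\chi_E$ by $a^{|E\cap\Lambda|}$, for some $a\ge e^\lambda$.

*Trees.* Let $\mathcal T_0$ be a single vertex. The tree $\mathcal T_k$ is rooted at the origin. It runs horizontally to $(\pm2^{k-1},0)$, then vertically to the four points $(\pm2^{k-1},\pm2^{k-1})$, and has a copy of $\mathcal T_{k-1}$ rooted at each of them.

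By induction, $\mathcal T_k$ has no self-intersections, lies in $(-2^k,2^k)^2$, and meets the vertical axis only at its root. It has $v_k=4^k$ leaves, all at the same depth. The set $\operatorname{ch}(w)$ of children of a vertex $w$ consists of at most two neighbors of $w$.

Translate $\mathcal T_k$ so that its root is $o_k=(0,2^{k+2})$. It then lies strictly between rows $3\cdot2^k$ and $5\cdot2^k$, so the trees are disjoint. Put $x=o_{k_0-1}$. The pixel $x$ and the trees with $k_0\le k\le K$ fit in a box with at most $10\cdot4^K$ pixels.

*One stage.* Write $v=v_k$. Stage $k$ has four parts.

1. **Spread.** For each depth from the root downward, use one layer with the gates $\{w\}\to\operatorname{ch}(w)$ for all non-leaf vertices $w$ at that depth. The windows are $\{w\}\cup\operatorname{ch}(w)$.
2. **Amplify.** Resample the leaves for duration $170$.
3. **Gather.** Use the layers of part 1 in the opposite order, with the gates $\operatorname{ch}(w)\to\{w\}$.
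4. **Transport.** Go down the axis from $o_k$ to $o_{k-1}$ with $\ell=2^{k+1}$ layers of duration $1/\ell$. Each has one gate, from a pixel to the pixel below it.

For $1\le i\le k$, the top H-shapes of the copies of $\mathcal T_i$ account for $2^i$ layers of part 1. Each of these has at most $4^{k-i+1}\le v$ gates. Give them duration $4^{-i}$ each. Parts 1, 3 and 4 then have duration at most $1$ each, so the stage has duration at most $173$.

Apply the inverse adjoints to $\chi_{\{o_k\}}$, in the order listed. In parts 1 to 3, every parity that appears is indexed by a *cut*, meaning a set of vertices that meets each path from the root to a leaf exactly once. The only cut containing the root is $\{o_k\}$.

A sequence of moves from $\{o_k\}$ back to $\{o_k\}$ has equally many downward and upward moves. By (A.5), it contributes positively, so these contributions do not cancel. One such sequence spreads to all the leaves and gathers them again. In each direction its coefficient has magnitude at least
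$$\prod_{i=1}^k(4^{-i})^{2^i4^{k-i+1}}\ge\exp\Big(-4v\log4\sum_{i\ge1}i2^{-i}\Big)\ge e^{-12v}.$$
It also gains the factor $a^v$ in part 2, where $a\ge e^{170}$. Transport to $o_{k-1}$ contributes a factor of magnitude at least $\ell^{-\ell}\ge e^{-2v}$. The whole stage multiplies $|\cdot|_1$ by at most $e^{4v}a^ve^{4v}e^4\le e^{9v}a^v$.

Hence the stage maps $\chi_{\{o_k\}}$ to $\beta_k\chi_{\{o_{k-1}\}}+F_k$, where $|\beta_k|\ge e^{-26v}a^v$. In particular,
$$|\beta_k|\ge e^{144v_k},\qquad|F_k|_1\le e^{35v_k}|\beta_k|.\tag{A.6}$$
The parities of $F_k$ are indexed by cuts of $\mathcal T_k$ or by single pixels on the axis above $o_{k-1}$. These sets avoid $x$ and all windows of the stages with smaller index. Those stages therefore fix $F_k$.

*The cascade.* Apply stages $K,K-1,\dots,k_0$ to $\chi_{\{o_K\}}$, and divide by $\beta_{k_0}\cdots\beta_K$. The result is
$$F=y_x+\sum_{k=k_0}^K\frac{F_k}{\beta_{k_0}\cdots\beta_k}.$$
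By (A.6), the term $k=k_0$ has $|\cdot|_1$ at most $e^{35v_{k_0}}$. A term with $k>k_0$ has $|\cdot|_1$ at most
$$e^{35v_k}/|\beta_{k-1}|\le e^{35v_k-36v_k}=e^{-v_k}.$$
Thus $|F|_1\le e^{36v_{k_0}}$. Let the noise run all the listed layers in the opposite order. Then $P^*F=\chi_{\{o_K\}}/(\beta_{k_0}\cdots\beta_K)$, which has norm at most $e^{-144v_K}$.

*One shared coin.* We change only stage $K$. Its tree has $\nu=v_K/2$ parents of leaves. For each such parent $w$, put $\xi_w=y_w$ and $\zeta_w=\chi_{\operatorname{ch}(w)}$. Define two rules, indexed by a sign. They redraw each window $\{w\}\cup\operatorname{ch}(w)$ uniformly, subject to
$$\zeta_w(\text{new})=\pm\xi_w(\text{old}),\qquad\xi_w(\text{new})=\mp\zeta_w(\text{old}).$$
The adjoints of these kernels multiply $\xi_w+\mathrm i\zeta_w$ by $\mp\mathrm i$. Consider one step in which a fair shared coin chooses the sign. Its adjoint multiplies $\prod_w(\xi_w+\mathrm i\zeta_w)$ by $\operatorname{Re}(1-q+\mathrm iq)^\nu$. This factor vanishes when $q/(1-q)=\tan(\pi/v_K)$, and then $q\le4/v_K\le p$. So the step annihilates
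$$G=\operatorname{Re}\prod_w(\xi_w+\mathrm i\zeta_w).$$

Make this the last step of the noise. In the reversed list, start from $G$ and omit Spread, Amplify and the first Gather layer of stage $K$.

All parities of $G$ are indexed by cuts, and $|G|_1\le e^{v_K}$. The cut formed by the $\nu$ parents has coefficient $1$. Every other cut of $G$ contains a leaf, which no remaining gate touches, so it never becomes $\{o_K\}$. The modified stage therefore produces $\beta_K\chi_{\{o_{K-1}\}}+F_K$, with $|\beta_K|\ge e^{-14v_K}$ and $|F_K|_1\le e^{6v_K}$.

The second inequality in (A.6) still holds for $k=K$. The bound on $|F|_1$ used the first inequality only for $k<K$, so it is unchanged. Now $P^*F=0$. ∎

**A testing bound.** We use Assouad's argument. Suppose that, under two laws $\mu_\pm$ on masks, the means of $Y_x$ have opposite signs and magnitude $\varepsilon$. Suppose also that the two noisy laws have Kullback–Leibler divergence at most $1/(2n)$.

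Let $X$ be uniform on $D$ values. For each value, choose one of $\mu_\pm$ uniformly and independently as the law of $Y$. Let $\mathcal H$ consist of the $2^D$ resulting Bayes segmenters.

Changing one choice changes the law of the sample by at most $1/2$ in divergence, and hence by at most $1/2$ in total variation, by Pinsker's inequality. Any learner therefore misses the Bayes label at $x$ with average probability at least $1/4$. No other pixel can contribute negative excess risk. So the minimax excess risk is at least
$$\varepsilon/(4|I|).\tag{A.7}$$

**Proof of Theorem 1, lower bound.** Choose $K$ with $4L\le4^K\le16L$. Put $J=\lfloor\tau/173\rfloor$ and $k_0=K-J+1$. We may assume $C\ge1$, so $L\ge e^\tau$ and $k_0\ge1$. Use the plain noise of Lemma 3 if $L=\log n$, and the noise with a shared coin otherwise.

Let $\varepsilon=\frac12\exp(-36\cdot4^{k_0})$, and let $\mu_\pm$ have densities $1\pm\varepsilon F$. The means of $Y_x$ are $\pm\varepsilon$. The noisy densities are $1\pm\varepsilon P^*F\ge\frac12$. Their divergence is at most their $\chi^2$ divergence, which is at most $8\varepsilon^2\|P^*F\|^2\le1/(2n)$.

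Since $4^{k_0}\le64\cdot4^{-J}L$ and $|I|\le160L$, (A.7) gives
$$\mathcal E\ge\frac{\exp(-2304\cdot4^{-J}L)}{1280L}.$$
We have $4^{-J}\le4e^{-\tau/125}$. For large $\tau$ and $L\ge e^\tau$, the bound is therefore at least $\exp(-e^{-\tau/200}L)$. ∎

**Proof of Corollary 1.** Apply Theorem 2 with $m=2$, and draw $\hat Y_s\in\{-1,1\}$ with mean $e^{-M}g_s$. Since $2e^{-2}<\frac12$, this label is correct with probability at least $\frac12+\frac14e^{-M}$.

For the converse, take Lemma 3 with $k_0=1$ and $K=\lfloor(\tau-146)/173\rfloor$. Begin the noise by resampling $x$ for duration $146$. Its inverse adjoint multiplies the term $y_x$ by at least $e^{146}$ and fixes the rest of $F$. After rescaling, we have
$$\|F-y_x\|\le\tfrac12,\qquad\|P^*F\|\le\exp(-144\cdot4^K).$$
Suppose $\hat Y_x$ is correct with probability at least $\frac12+\gamma$ for every mask, where $\gamma>0$. Put $g=\mathbb E[\hat Y_x\mid\tilde Y]$ for a fixed image. Then $y_xPg\ge2\gamma$ and $y_xF\ge\frac12$. Under the uniform law,
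$$\gamma\le\mathbb E[F\cdot Pg]=\mathbb E[P^*F\cdot g]\le\exp(-144\cdot4^K).\qquad∎$$

### A.3 Proofs for the Expansion and Shrinkage Model

**Proof of Proposition 1.** Write $p=\theta_2$, $I=\{-2,\dots,j+1\}\times\{-2,\dots,2\}$ and $x=(0,0)$. Let $P_1$ be one expansion step. It is triangular with positive diagonal, so $P=P_1^T$ is invertible.

Let $S_0=\{x\}$. For $1\le i\le j$, let $S_i$ consist of $(0,0),\dots,(i-1,0)$ and their neighbors. Let $e_i(y)$ indicate that all of $S_i$ is background, and put $e_{j+1}=0$.

Restrict attention to masks whose background lies in $S_j$. The noise preserves this set of masks. For $i\ge1$, the pixels $(-1,0)$ and $(l,\pm1)$ of $S_i$ have foreground neighbors, so they must be inactive if $S_i$ is to remain background. If the tip $(i,0)$ is active, its neighbors must be background as well. Hence, on these masks,
$$P_1e_i=b_i\big((1-p)e_i+p\,e_{i+1}\big),\qquad b_0=1,\quad b_i=(1-p)^{2i+1}\ \ (i\ge1).$$
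Let $A$ be this bidiagonal matrix, and put $\Lambda=A_{jj}^T=(1-p)^{(2j+2)T}$. For $i\le l$, the entry $(A^{-1})_{il}$ has sign $(-1)^{l-i}$, so there is no cancellation in its powers. Therefore
$$|(A^{-T})_{0j}|\ge|(A^{-1})_{0j}|\,A_{jj}^{-(T-1)}=\Big(\frac p{1-p}\Big)^j\Lambda^{-1}.$$

Let $y^{(i)}$ be the mask with background $S_i$. Define the signed measure $\sigma=(\delta_{y^{(j)}}-\delta_{y^{(j-1)}})P^{-1}$. It has total mass zero, and $\sigma(e_0)=(A^{-T})_{0j}$.

Let $\mu$ be uniform on all masks, and put $\mu_\pm=\mu\pm t\sigma$ with $t^2=\Lambda2^{-|I|}/(32N)$. The law $\mu P$ gives each of $y^{(j)}$ and $y^{(j-1)}$ mass at least $\Lambda2^{-|I|}$, since each stays unchanged with probability at least $\Lambda$. For large $N$, the $\mu_\pm$ are probability laws and $t\le\Lambda2^{-|I|-1}$. The two noisy laws then have divergence at most $16t^22^{|I|}/\Lambda=1/(2N)$.

Since $y_x=1-2e_0$, the means of $Y_x$ are opposite, with magnitude at least
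$$\frac{2tp^j}\Lambda\ge\frac c{\sqrt N}\Big(\frac{p(1-p)^{-T}}{\sqrt{32}}\Big)^j\ge\frac{c\,(1.06)^j}{\sqrt N}.$$
Now apply (A.7) with $D=1$.

If $p\le p_0$, Lemma 1 gives $\|P^{-1}\|\le\exp(pT|I|/q_0)$. The requirements on $N$ then hold once $N\ge A_3^j$, for some $A_3=A_3(p,T)>1$. Taking $j=\lfloor\log N/\log A_3\rfloor$ proves the last claim. ∎

**Proof of Proposition 2.** Suppose first that $\theta_2\le\min\{p_0,e^{-C_1\tau}/2\}$. Apply Theorem 2 with $m=2$, average $g_s$ over the annotations, and take the sign. The bias is below $1/2$. By Hoeffding's inequality, $8e^{2M}\log(2|I|/\alpha)$ annotations suffice, where $M=2e^{C_1\tau}$.

Otherwise, $1/\theta_2$ and $T$ are at most $e^{C\tau}$. An empty foreground stays empty, so assume that the foreground is nonempty. Call an annotation *extreme* if its foreground extends $T$ pixels farther than the true foreground in one of the two directions of the first coordinate. This forces all $T$ steps to be expansions. An extreme annotation therefore contains the true foreground.

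In each of the two directions, fix a straight path of $T$ pixels leading outward from an outermost foreground pixel. The paths are disjoint, so any background pixel $s$ avoids at least one of them. With probability
$$\big(\theta_1\theta_2(1-\theta_2)\big)^T\ge\exp(-e^{C'\tau}),$$
all steps are expansions, the $t$-th pixel of that path is active at step $t$ for every $t$, and $s$ is never active. The annotation is then extreme and leaves $s$ in the background. An extreme annotation in either given direction has at least this probability too.

By a union bound, with the stated number of annotations all these events occur in the sample with probability at least $1-\alpha$. The extreme annotations can then be recognized as those that reach farthest in one of the two directions. The intersection of their foregrounds is the true foreground. ∎
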